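\documentclass[11pt,oneside]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Trading Spare Houses for Subsidies\\ in Envy-Free House Allocation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In house allocation, each of $n\ge2$ agents receives one of $m\ge n$ houses. For utilities in $[0,1]$, envy can be eliminated with a total subsidy of $n-1$, and this is tight when $m=n$. We determine how much money spare houses save, and show that the answer depends sharply on incentives. When utilities are known, the worst-case total subsidy is $\Theta(n^2/m)$, with leading constant $1$ as $n$ and $m/n$ grow, and a polynomial-time algorithm attains this bound. In contrast, every deterministic truthful envy-free mechanism has worst-case total subsidy at least $n-1$, however many houses there are. Randomization overcomes this barrier. We give a universally truthful, non-bossy mechanism that is always envy-free and pays $O(n^2/\log m)$ in expectation, and we prove that every such mechanism pays $\Omega(n/\log m)$ on some instance. Thus, for each fixed $n$, the optimal subsidies in these three settings are $\Theta(1/m)$, $\Theta(1)$ and $\Theta(1/\log m)$, respectively. Finally, for two agents, a universally truthful mechanism attains the rate $1/m$ if non-bossiness is dropped.
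\end{abstract}

\section{Introduction}

Dormitory rooms, offices and public housing units are usually handed out by an authority, one to each applicant. In the house allocation problem, which models these situations, there are $n$ agents and $m\ge n$ houses, and $m-n$ houses stay empty. The authority chooses which ones. This freedom separates house allocation from most of fair division, where all items have to be allocated.

An allocation is envy-free (EF) if every agent likes her own house at least as much as any other allocated house. Such an allocation need not exist, and Gan et al.~\cite{GSV19} showed how to find one when it does. When it does not, the authority can pay subsidies. If utilities lie in $[0,1]$, a total of $n-1$ is enough~\cite{Maskin87,HS19,BDNSV20}. Choo et al.~\cite{CLSTZ24} proved that finding the smallest sufficient subsidy is NP-hard. Dai et al.~\cite{DLWZ26} proved the same for binary utilities, gave algorithms for few agent types, and showed that $n-1$ is tight for binary utilities.

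The tight example of Dai et al.\ has $m=n$ and one valuable house. A single spare house of value zero destroys it, since the valuable house can then stay empty. So the bound $n-1$ says little about the case $m>n$. The only worst-case improvement that we know of is due to Teh et al.~\cite{TCCYW26}: for \emph{identical} utilities, one spare house lowers the bound to $(n-1)^2/n$. There is also a strategic difficulty. The right houses to leave empty depend on the utilities, and agents may lie to influence that choice. Choo et al.\ showed that exact subsidy minimization is incompatible with truthfulness, and they left both worst-case bounds and strategic behavior as open directions. We therefore ask:
\begin{quote}
\emph{How much subsidy do spare houses save, and how much of the saving survives when the agents must be given a reason to tell the truth?}
\end{quote}

\subsection{Our Contributions}

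Throughout, $m\ge n\ge2$, utilities lie in $[0,1]$, and subsidies are non-negative. Table~\ref{table:results} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{lccl}\toprule
Requirement besides envy-freeness & Lower bound & Upper bound & Theorems\\ \midrule
None & $\Omega(n^2/m)$ & $O(n^2/m)$ & \ref{thm:upper}, \ref{thm:tight}\\
Deterministic, truthful & $n-1$ & $n$ & \ref{thm:pool}, \ref{thm:det}\\
Universally truthful, non-bossy & $\Omega(n/\log m)$ & $O(n^2/\log m)$ & \ref{thm:random}, \ref{thm:nonbossy}\\
Universally truthful, $n=2$ & $1/(m-1)$ & $2/(m-1)$ & \ref{thm:tight}, \ref{thm:two}\\ \bottomrule
\end{tabular}
\caption{The best possible worst-case total subsidy (in expectation in the last two rows).}
\label{table:results}
\end{table}

\paragraph{Worst-Case Subsidies.}
We give a polynomial-time algorithm that pays each agent at most $(n-1)/(m-n+1)$. This bound is exact whenever $n-1$ divides $m$. The resulting bound on the total subsidy is tight up to a constant factor for all $n$ and $m$, and up to a factor $1+o(1)$ when $n$ and $m/n$ tend to infinity. On every instance the algorithm minimizes the largest individual subsidy, so it also approximates the minimum total subsidy within a factor $n-1$.

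\paragraph{Deterministic Mechanisms.}
A deterministic truthful EF mechanism cannot get below $n-1$ in the worst case, whatever the value of $m$. The expensive instances have identical utilities.

\paragraph{Randomized Mechanisms.}
Our main result is that randomization makes a vanishing subsidy compatible with exact truthfulness and exact envy-freeness. Both properties hold for every outcome of the coin flips. The mechanism draws a pool of houses of random size and runs a Groves mechanism in which the most expensive house on each agent's menu is free. It is also non-bossy: an agent cannot change the houses of others without changing her own. Its expected subsidy decays like $1/\log m$, and we prove that this dependence on $m$ is optimal among all universally truthful, non-bossy EF mechanisms. For two agents we show that the lower bound needs non-bossiness. For $n\ge3$ we do not know whether it does.

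\medskip
For a concrete comparison, suppose that $n\ge3$ and the total budget is $1$. With known utilities, $\Theta(n^2)$ houses are necessary and sufficient to guarantee that the budget is met. A universally truthful, non-bossy mechanism needs between $2^{\Omega(n)}$ and $2^{O(n^2)}$ houses to meet it in expectation. For a deterministic truthful mechanism, no number of houses is enough.

\subsection{Other Related Works}

Spare houses have been studied under random utilities. Manurangsi and Suksompong~\cite{MS21} showed that EF allocations without subsidy start to exist at $m/n=e$. For $m=n$, Wu~\cite{Wu26} showed that the typical minimum subsidy is of order $\log n$. We make no distributional assumption. Our algorithm extends to subsidies the idea of Gan et al.~\cite{GSV19} of repeatedly discarding contested houses.

On a fixed set of houses, VCG prices are competitive and hence envy-free~\cite{Leonard83}. Subtracting such prices from fixed allowances gives the truthful EF rules of Sun and Yang~\cite{SY03} and Andersson and Svensson~\cite{AS08}. To keep all subsidies non-negative, these rules must pay a large allowance even when there is no competition. Envy-free Groves mechanisms were studied in other domains by P\'apai~\cite{Papai03} and Ohseto~\cite{Ohseto06}. Goko et al.~\cite{Goko24} designed truthful mechanisms with subsidies for bundles of goods, and Shende and Purohit~\cite{SP23} studied truthfulness and envy-freeness of lotteries without money.

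Non-bossiness was introduced by Satterthwaite and Sonnenschein~\cite{SS81}. We use the version that concerns allocations only, as do Nath and Sen~\cite{NS15} in their characterization of onto mechanisms as affine maximizers. Our mechanisms need not be onto, so we derive the structure that we need from envy-freeness.

\section{Preliminaries}

Let $N=\{1,\dots,n\}$ be the agents and $H=\{h_1,\dots,h_m\}$ the houses. Agent $i$ has a utility function $v_i:H\to[0,1]$. We call her \emph{indifferent} if $v_i$ is identically zero. An allocation $\A=(A_1,\dots,A_n)$ gives the agents distinct houses. An \emph{outcome} $(\A,\PP)$ consists of an allocation and subsidies $\PP=(p_1,\dots,p_n)\in\mathbb{R}_{\ge0}^n$. We write $S-h$ for $S\setminus\{h\}$, $\one_X$ for the indicator function of $X$, and $\one_h$ for $\one_{\{h\}}$.

\begin{definition}[EF Outcome]
An outcome is envy-free if $v_i(A_i)+p_i\ge v_i(A_j)+p_j$ for all $i,j\in N$.
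\end{definition}

In an EF outcome, an indifferent agent receives at least as much subsidy as any other agent. Several of our lower bounds use this fact. We denote by $\sigma(n,m)$ the supremum, over all instances with $n$ agents and $m$ houses, of the minimum total subsidy of an EF outcome.

\begin{definition}[Mechanisms]
A deterministic mechanism maps each profile of reported utility functions in $[0,1]^H$ to an outcome. It is
\begin{itemize}[itemsep=0pt]
\item \emph{EF} if the outcome is always envy-free for the reported utilities;
\item \emph{truthful} if, whatever the others report, reporting $v_i$ maximizes $v_i(A_i)+p_i$;
\item \emph{non-bossy} if, whenever one agent changes her report and keeps her house, all other agents keep their houses (their subsidies may change).
\end{itemize}
A randomized mechanism is a distribution over deterministic mechanisms. It is \emph{EF}, \emph{universally truthful}, or \emph{non-bossy} if each of these is EF, truthful, or non-bossy, respectively.
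\end{definition}

The \emph{envy graph} $G_{\A}$ is the complete directed graph on $N$ in which edge $(i,j)$ has weight $v_i(A_j)-v_i(A_i)$. Let $\ell(i)\ge0$ be the largest weight of a simple path starting at $i$.

\begin{theorem}[\textnormal{Halpern and Shah~\cite{HS19}}]
\label{thm:HS}
An allocation $\A$ is part of an EF outcome if and only if no permutation of its houses increases $\sum_i v_i(A_i)$. In that case, $p_i=\ell(i)$ is the coordinatewise smallest subsidy vector that makes it EF.
\end{theorem}

Some $\ell(i)$ equals zero, since otherwise all subsidies could be lowered by the same amount.

For $T\subseteq N$ and $S\subseteq H$ with $|S|\ge|T|$, let $W(T,S)$ be the maximum total utility of a matching that gives every agent of $T$ a house of $S$. It is non-decreasing in $S$ and lies in $[0,|T|]$. Our two main upper bounds rest on the following alternating-path inequality, of a kind that goes back to Shapley~\cite{Shapley62}.

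\begin{lemma}
\label{lem:split}
Let $|S|\ge n$, $j\in N$ and $g\in S$. Consider a bipartite multigraph between $N$ and $S$ in which edge $(i,h)$ has weight $v_i(h)$. Suppose that $j$ has degree $1$, all other agents have degree $2$, house $g$ has degree at most $1$, and all other houses have degree at most $2$. Then the total weight is at most $W(N,S)+W(N-j,S-g)$.
\end{lemma}
\begin{proof}
The components are paths and even cycles, so their edges can be colored alternately red and blue. We can make the edge at $j$ red, and also the edge at $g$ if there is one. This is clear if $j$ and $g$ lie in different components. Otherwise they are the ends of a path from an agent to a house, which has an odd number of edges. The red edges now match $N$ into $S$, and the blue edges match $N-j$ into $S-g$.
\end{proof}

\section{Worst-Case Subsidies}
\label{sec:worst}

In this section the utilities are known.

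\subsection{Upper Bound}

\paragraph{The Algorithm.}
We maintain a set of available houses and allocate from it so as to maximize welfare. The largest subsidy that this allocation needs is the weight of a heaviest path in its envy graph. We discard the house at the end of that path and repeat. At the end we return the best outcome seen (Algorithm~\ref{alg:discard}).

\begin{algorithm}[h]
\caption{Discarding the Most Envied House}
\label{alg:discard}
\textbf{Input:} An instance $(N,H,\mathbf v)$.\\
\textbf{Output:} An EF outcome.
\begin{algorithmic}[1]
\STATE $S_m\gets H$;
\FOR{$k=m,m-1,\dots,n$}
\STATE Let $\A^k$ be a maximum-welfare allocation that uses only houses of $S_k$;
\STATE Find a heaviest simple path in $G_{\A^k}$; let $\beta_k$ be its weight and $g_k$ the house of its last agent;
\STATE $S_{k-1}\gets S_k-g_k$;
\ENDFOR
\STATE \textbf{Return} an allocation $\A^k$ with the smallest $\beta_k$, with the subsidies of Theorem~\ref{thm:HS}.
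\end{algorithmic}
\end{algorithm}

The graphs $G_{\A^k}$ have no cycle of positive weight, so the algorithm runs in polynomial time. The next lemma says that an expensive round uses up welfare, and that the discarded house cannot appear in any cheaper outcome on the remaining houses.

\begin{lemma}
\label{lem:round}
For each $k\in\{n,\dots,m\}$:
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item $\beta_k\le W(N-1,S_k)-W(N-1,S_{k-1})$, where $N-1=\{2,\dots,n\}$.
\item Every EF outcome that uses only houses of $S_k$ and allocates $g_k$ pays some agent at least $\beta_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both parts are trivial if $\beta_k=0$. Otherwise let $(i_0,\dots,i_r)$ be the path, so $r\ge1$. Define $E_{i_{t-1}}=A^k_{i_t}$ for $1\le t\le r$, and $E_i=A^k_i$ for all other agents. The assignment $E$ has total utility $W(N,S_k)+\beta_k$. It gives $g_k$ to both $i_{r-1}$ and $i_r$, uses every other house at most once, and does not use $g=A^k_{i_0}$.

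\textbf{Part (1).} Add to $E$ an optimal matching of $N-1$ into $S_{k-1}=S_k-g_k$. Lemma~\ref{lem:split} applies with $j=1$ and gives
\[
W(N,S_k)+\beta_k+W(N-1,S_{k-1})\le W(N,S_k)+W(N-1,S_k-g).
\]
The claim follows because $W(N-1,S_k-g)\le W(N-1,S_k)$.

\textbf{Part (2).} Let $(\B,\PP)$ be such an outcome. For a house $h$ allocated by $\B$, let $q(h)$ be the subsidy of its holder. Put $a_1=i_{r-1}$. Given $a_t$, let $a_{t+1}$ be the agent other than $a_1$ with $E_{a_{t+1}}=B_{a_t}$, if there is one. Since $\B$ is injective and $E$ is injective on $N-a_1$, this defines a sequence of distinct agents $a_1,\dots,a_s$.

Giving these agents their houses in $\B$, and all others their houses in $E$, yields an allocation within $S_k$. Its welfare is at most $W(N,S_k)$. Hence
\[
\beta_k\le\sum_{t=1}^s\bigl(v_{a_t}(E_{a_t})-v_{a_t}(B_{a_t})\bigr)
\le\sum_{t=1}^s\bigl(q(B_{a_t})-q(E_{a_t})\bigr)=q(B_{a_s})-q(g_k)\le p_{a_s}.
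\]
The second inequality is envy-freeness, which applies because $\B$ allocates every $E_{a_t}$.
\end{proof}

\begin{theorem}
\label{thm:upper}
Algorithm~\ref{alg:discard} returns an EF outcome in which some agent receives no subsidy and every agent receives at most
\[
\min\Bigl\{1,\ \frac{n-1}{m-n+1}\Bigr\}.
\]
In particular, $\sigma(n,m)\le(n-1)^2/(m-n+1)$ and $\sigma(n,m)\le2(n-1)^2/m$. The outcome minimizes $\max_i p_i$ over all EF outcomes, and its total subsidy is at most $n-1$ times the minimum.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:HS}, the outcome is EF, some subsidy is zero, and the largest subsidy is $\min_k\beta_k$. Closing a path into a cycle lowers its weight by at most $1$, so $\beta_k\le1$. Summing Lemma~\ref{lem:round}(1) gives
\[
\sum_{k=n}^m\beta_k\le W(N-1,H)\le n-1 .
\]
This proves the bound per agent. The last bound on $\sigma$ follows from $\min\{1,x/y\}\le2x/(x+y)$.

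Now take any EF outcome. It allocates $n$ houses and $|S_{n-1}|=n-1$, so there is a first round $k$ in which one of its houses is discarded. By Lemma~\ref{lem:round}(2), its largest subsidy is at least $\beta_k$, and so is its total subsidy. Our total is at most $(n-1)\beta_k$.
\end{proof}

\subsection{Tightness}

\begin{theorem}
\label{thm:tight}
The following statements hold.
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item If $n-1$ divides $m$, there is an instance in which every EF outcome pays some agent at least $(n-1)/(m-n+1)$.
\item $\sigma(n,m)\ge\frac{n(n-1)}{2(m-1)}$. Hence $\sigma(n,m)=\Theta(n^2/m)$ uniformly over $m\ge n\ge2$.
\item If $n\to\infty$ and $m/n\to\infty$, then $\sigma(n,m)=(1+o(1))\,n^2/m$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Part (1).} Write $m=(L+1)(n-1)$. Take identical utilities, with $n-1$ houses of each value $0,1/L,\dots,1$. Any $n$ houses include two of different values, so some agent needs at least $1/L=(n-1)/(m-n+1)$.

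\textbf{Part (2).} Take identical utilities with values $0,\frac1{m-1},\frac2{m-1},\dots,1$. The holder of the $t$-th best allocated house needs at least $(t-1)/(m-1)$. Now sum over $t$.

\textbf{Part (3).} Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, fix an integer $r\ge2$ and let
\[
k=\Bigl\lfloor\frac{n(r-1)}{r^2}\Bigr\rfloor,\qquad L=\Bigl\lceil\frac{m}{k(r-1)}\Bigr\rceil+r-1 .
\]
Form $k$ groups of $r$ agents. The remaining agents, of whom there are at least $n/r$, are indifferent. For each $t\in\{1,\dots,k\}$ and $y\in\{r,\dots,L\}$, create $r-1$ houses of type $(t,y)$. This makes at least $m$ houses, and we keep any $m$ of them. Group $s$ values a house of type $(t,y)$ at $1$ if $t<s$, at $y/L$ if $t=s$, and at $0$ if $t>s$.

Consider an EF outcome. Among the types of allocated houses, choose $(t,y)$ with $t$ smallest and then $y$ largest. Some agent $a$ of group $t$ does not hold a house of this type. There are two cases.

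If $a$ holds a house of type $(t',y')$ with $t'>t$, then $p_a\ge y/L\ge r/L$. The indifferent agents alone then receive at least $n/L$.

Otherwise $a$ holds a house of type $(t,y')$ with $y'<y$, so $p_a\ge1/L$. Groups after $t$ value this house at $1$. Groups before $t$ and indifferent agents value all allocated houses at $0$. Thus every agent outside group $t$ likes $A_a$ at least as much as her own house, and needs at least $p_a$.

In both cases the total is at least $(n-r)/L=(1-o(1))(1-1/r)^2\,n^2/m$. Since $r$ is arbitrary, the claim follows.
\end{proof}

\begin{corollary}
If all utilities are multiples of $1/L$ for a positive integer $L$, and $m>(L+1)(n-1)$, then an EF allocation without subsidy exists. This can fail for $m=(L+1)(n-1)$.
\end{corollary}
\begin{proof}
The subsidies of Algorithm~\ref{alg:discard} are multiples of $1/L$, and they are smaller than $1/L$ by Theorem~\ref{thm:upper}. The instance in the proof of Theorem~\ref{thm:tight}(1) gives the second statement.
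\end{proof}

\section{Deterministic Mechanisms}
\label{sec:det}

From now on, utilities are reported by the agents.

\subsection{A Mechanism for a Fixed Pool}

\paragraph{The Mechanism.}
Fix a \emph{pool} $S\subseteq H$ with $|S|\ge n$. The mechanism $M_S$ chooses the lexicographically first maximum-welfare allocation $\A$ within $S$, and pays
\begin{equation}
\label{eq:payment}
p_i=W(N-i,S-A_i)-\min_{g\in S}W(N-i,S-g).
\end{equation}
In words, agent $i$ is charged her VCG price and is refunded the highest VCG price that she could have faced. If no house of the pool matters much to the others, her subsidy is small. Different agents get different refunds, so envy-freeness does not follow from that of VCG prices.

\begin{theorem}
\label{thm:pool}
The mechanism $M_S$ is truthful, non-bossy and EF. Its subsidies satisfy
\begin{equation}
\label{eq:marginal}
0\le p_i\le\max_{g\in S}\bigl(W(N-i,S)-W(N-i,S-g)\bigr)\le1 .
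\end{equation}
\end{theorem}
\begin{proof}
The first two inequalities in~\eqref{eq:marginal} are immediate. For the third, note that a matching of $N-i$ leaves a house of $S$ empty, and the holder of $g$ can move there.

Truthfulness is the argument of Groves~\cite{Groves73}. If agent $i$ obtains house $h$, her utility is $v_i(h)+W(N-i,S-h)$ minus a term that she cannot affect. A truthful report gives her a house that maximizes this expression.

If agent $i$ obtains $h$, then $\A$ is the first allocation that gives $h$ to $i$ and matches $N-i$ optimally into $S-h$. This description does not involve her report, so $M_S$ is non-bossy.

For envy-freeness, take $i\ne j$, and let $g$ attain the minimum in the definition of $p_j$. In $\A$, replace the edge $(j,A_j)$ by $(i,A_j)$. The resulting edges have weight $v_i(A_j)+W(N-j,S-A_j)$. Add an optimal matching of $N-i$ into $S-g$. Now $j$ has degree $1$, every other agent has degree $2$, and $g$ has degree at most $1$. By Lemma~\ref{lem:split},
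\[
v_i(A_j)+W(N-j,S-A_j)+W(N-i,S-g)\le W(N,S)+W(N-j,S-g).
\]
Since $W(N,S)=v_i(A_i)+W(N-i,S-A_i)$, this rearranges to
\[
v_i(A_j)+p_j\le v_i(A_i)+W(N-i,S-A_i)-W(N-i,S-g)\le v_i(A_i)+p_i.\qedhere
\]
\end{proof}

\subsection{Lower Bound}

The mechanism $M_S$ pays at most $n$ in total. No deterministic truthful mechanism does much better.

\begin{theorem}
\label{thm:det}
For all $m\ge n\ge2$ and $\varepsilon>0$, every deterministic truthful EF mechanism pays a total subsidy of at least $(1-\varepsilon)(n-1)$ on some instance with identical utilities.
\end{theorem}
\begin{proof}
If all agents report $v$, envy-freeness gives them the same utility, subsidy included. Call it $U(v)$. We first show that $U$ is continuous.

Let $\|v-v'\|_\infty\le\delta$, and switch the agents from $v$ to $v'$ one at a time, always measuring an agent's utility by her current report. By truthfulness, the utility of the switching agent changes by at most $\delta$. By envy-freeness, any two agents in an intermediate profile have utilities within $\delta$ of each other. Hence $|U(v)-U(v')|\le2n\delta$.

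Now start from $v=0$ and raise the values of $h_1,h_2,\dots,h_m$ continuously from $0$ to $1$, one house after another. At each moment at most one house has a value strictly between $0$ and $1$. At the end, $U\ge1$. If $U\ge1$ at the start, the mechanism pays at least $n$ there. Otherwise, by continuity, $1-\varepsilon\le U(v)<1$ for some $v$ on the way. At this $v$ no house of value $1$ is allocated, since subsidies are non-negative. So at least $n-1$ agents hold houses of value $0$, and each of them is paid $U(v)$.
\end{proof}

\section{Randomized Mechanisms}
\label{sec:random}

\subsection{Random Pools}

By~\eqref{eq:marginal}, $M_S$ is expensive only if some house of $S$ is hard to replace. In a random pool, this can be common only at sizes where the welfare is still growing quickly. Since welfare is bounded, it cannot grow quickly at many scales.

\paragraph{The Mechanism.}
Let $Z=\sum_{k=n}^m1/k$. Draw $k\in\{n,\dots,m\}$ with probability $1/(kZ)$, draw a uniformly random pool $S$ of $k$ houses, and run $M_S$.

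\begin{theorem}
\label{thm:random}
This mechanism is universally truthful, non-bossy and EF. On every instance its expected total subsidy is at most
\[
\min\Bigl\{n,\ \frac{n(n-1)}{\ln((m+1)/n)}\Bigr\}\le\frac{2n^2}{\ln m}.
\]
\end{theorem}
\begin{proof}
The pool does not depend on the reports. So Theorem~\ref{thm:pool} gives the three properties and the bound $n$.

Fix an agent $i$. For $k\ge n-1$, let $f(k)\in[0,n-1]$ be the expectation of $W(N-i,S)$ over a uniformly random set $S$ of $k$ houses. Deleting a uniformly random element of $S$ leaves a uniformly random set of $k-1$ houses. Bounding the maximum in~\eqref{eq:marginal} by a sum, we get
\[
\mathbb E[p_i\mid k]\le\mathbb E\Bigl[\sum_{g\in S}\bigl(W(N-i,S)-W(N-i,S-g)\bigr)\Bigm| k\Bigr]=k\bigl(f(k)-f(k-1)\bigr).
\]
Therefore $\mathbb E[p_i]\le(f(m)-f(n-1))/Z\le(n-1)/Z$, where $Z\ge\ln((m+1)/n)$.

For the last inequality, if $m\ge n^2$ then $\ln((m+1)/n)\ge\frac12\ln m$. If $m<n^2$ then $\ln m<n$, so $n\le n^2/\ln m$.
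\end{proof}

\subsection{Lower Bounds}

Our hard instances isolate one house of an unknown set by guessing the size of the set, in the manner of Valiant and Vazirani~\cite{VV86}. Let $J=\lceil\log_2m\rceil$.

\begin{observation}
\label{obs:isolate}
Let $G\subseteq H$ with $|G|\ge2$, and let $j=\lceil\log_2|G|\rceil\in\{1,\dots,J\}$. If $X$ contains each house independently with probability $2^{-j}$, then $|X\cap G|=1$ with probability at least $1/(2e)$.
\end{observation}
\begin{proof}
With $q=2^{-j}$ we have $\frac12<q|G|\le1$. So $|G|q(1-q)^{|G|-1}\ge\frac12(1-1/|G|)^{|G|-1}\ge1/(2e)$.
\end{proof}

We first show that Theorem~\ref{thm:random} is optimal in both $n$ and $m$ among mechanisms of the same form.

\begin{theorem}
\label{thm:pools}
Let $n\ge4$. Consider an EF mechanism that draws a pool independently of the reports and maximizes welfare within it. On some instance its expected total subsidy is $\Omega(\min\{n,n^2/\log m\})$.
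\end{theorem}
\begin{proof}
Independently for each house, give it label $j\in\{1,\dots,J\}$ with probability $2^{-j}$, and no label otherwise. Form $K=\min\{\lfloor n/4\rfloor,J\}$ pairs of agents, and give them $K$ distinct labels uniformly at random. A pair values houses with its label at $1$ and other houses at $0$. The remaining agents, at least $n/2$ of them, are indifferent.

Fix the pool. By Observation~\ref{obs:isolate}, with probability at least $K/(2eJ)$ some pair likes exactly one house of the pool. Welfare maximization gives that house to one member of the pair. The other member then needs a subsidy of at least $1$, and so does every indifferent agent. Averaging over pools and instances gives an instance with expected total subsidy at least $nK/(4eJ)$.
\end{proof}

A general mechanism need not fix a pool in advance. It might try to withdraw a contested house, as Algorithm~\ref{alg:discard} does, or to offer houses only in matching pairs. The next lemma shows that a non-bossy mechanism must treat houses as substitutes, in the spirit of Kelso and Crawford~\cite{KC82}. Its proof is in Appendix~\ref{app:structure}. Let $D=(0.4,0.6)^H$. We call a vertex of a graph \emph{covered} if it lies on some edge.

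\begin{lemma}
\label{lem:structure}
Fix a deterministic, truthful, non-bossy EF mechanism, and let agents $3,\dots,n$ be indifferent. There are graphs $\Gamma(v)$ on the vertex set $H$, one for each $v\in D$, with the following properties. In (2)--(4), the changed function is assumed to stay in $D$.
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item If agents $1$ and $2$ both report $v$, their two houses form an edge of $\Gamma(v)$.
\item An edge remains an edge when the values of houses outside it are lowered.
\item A covered house remains covered when the values of other houses are lowered.
\item If the value of a covered house is strictly raised, the house lies on every edge of the new graph.
\end{enumerate}
\end{lemma}

\begin{theorem}
\label{thm:nonbossy}
For all $m\ge n\ge2$, every universally truthful, non-bossy EF mechanism has expected total subsidy at least
\[
\frac{n-1}{87\,\lceil\log_2m\rceil}
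\]
on some instance.
\end{theorem}
\begin{proof}
We give a finitely supported distribution over instances on which every deterministic, truthful, non-bossy EF mechanism pays this much in expectation. The theorem then follows by averaging.

Let $z$ be the constant function $0.41$. Draw $\mu$ uniformly from a fixed set of $2m$ numbers in $[1/8,1/6]$, and draw $j$ uniformly from $\{1,\dots,J\}$. Let $X$ contain each house independently with probability $2^{-j}$. Agents $1$ and $2$ have utility function $v=z+\mu\one_X\in D$, and the others are indifferent.

Fix a mechanism and its graphs $\Gamma$. Call $\mu$ \emph{ambiguous} if some house $h$ lies on some but not all edges of $\Gamma(z+\mu\one_h)$. By property~(4), each house makes at most one value of $\mu$ ambiguous. So $\mu$ is unambiguous with probability at least $1/2$. Fix such a $\mu$, and let
\[
G=\{h\in H: h\text{ is covered in }\Gamma(z+\mu\one_h)\}.
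\]
By properties~(1) and~(4) applied at $z$, we have $|G|\ge2$. The set $G$ does not depend on $j$ or $X$. By Observation~\ref{obs:isolate}, with probability at least $1/(2eJ)$ we have $X\cap G=\{h\}$ for some $h$.

Suppose this happens, and consider the edge of $\Gamma(v)$ formed by the houses of agents $1$ and $2$. If it contains a house $g\in X$, then $g$ is covered in $\Gamma(z+\mu\one_g)$ by property~(3), so $g=h$. If it contained no house of $X$, then by property~(2) it would be an edge of $\Gamma(z+\mu\one_h)$ that avoids $h$, and $\mu$ would be ambiguous. Hence exactly one of the two agents holds a house of $X$.

The other one needs a subsidy of at least $\mu\ge1/8$, and so do the $n-2$ indifferent agents. The expected total is thus at least $\frac12\cdot\frac1{2eJ}\cdot\frac{n-1}8\ge\frac{n-1}{87J}$.
\end{proof}

\section{Two Agents}
\label{sec:two}

For two agents, dropping non-bossiness restores the rate $1/m$. Each agent chooses among the houses that the other agent likes least.

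\paragraph{The Mechanism.}
Draw $k$ uniformly from $\{2,\dots,m\}$. For each agent $j$, sort the houses by increasing reported value, breaking ties by index. Let $a_j$ and $b_j$ be the values of her $(k-1)$-th and $k$-th houses, and let $\gamma_j=b_j-a_j$. The \emph{menu} of the other agent consists of the first $k-1$ houses of $j$, each with subsidy $\gamma_j$, and the $k$-th house of $j$ with subsidy $0$. Each agent receives a best option from her menu, with ties broken so that the two houses are distinct.

\begin{theorem}
\label{thm:two}
For $n=2$, this mechanism is well defined, universally truthful and EF. Its expected total subsidy is at most $2/(m-1)$.
\end{theorem}
\begin{proof}
Let $\{i,j\}=\{1,2\}$, and let $u_i$ be the utility of a best option of agent $i$. Any $k$ houses include one that she values at least $b_i$, and any $k-1$ houses include one that she values at least $a_i$. Hence
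\begin{equation}
\label{eq:guarantee}
u_i\ge\max\{b_i,\ a_i+\gamma_j\}.
\end{equation}
She values every option on the menu of $j$, subsidy included, at most $b_i$. So she does not envy $j$. Her own menu does not depend on her report, which gives truthfulness. Each $\gamma_j$ has expectation at most $1/(m-1)$, which gives the bound.

It remains to show that distinct houses can be chosen. If not, each agent has a unique best option, and the two options involve the same house $h$, say with subsidies $s_1$ and $s_2$. Since $v_2(h)+s_1\le b_2$ and $v_1(h)+s_2\le b_1$, we get $u_1+u_2\le b_1+b_2$. By~\eqref{eq:guarantee}, it follows that $u_i=b_i$ for both agents, and then that $\gamma_1=\gamma_2$.

Suppose that $\gamma_1>0$. A house of value at least $b_1$ on the menu of agent $1$ must be the unsubsidized one, since otherwise $u_1>b_1$. Some subsidized house also gives her at least $a_1+\gamma_2=b_1$. If instead $\gamma_1=0$, then two of her $k$ houses have value at least $a_1=b_1$. In both cases she has two best options, a contradiction.
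\end{proof}

\section{Conclusion and Open Problems}

For utilities in $[0,1]$, spare houses reduce the worst-case subsidy from $n-1$ to $\Theta(n^2/m)$. Deterministic truthful mechanisms lose this saving entirely. Universally truthful, non-bossy mechanisms have a vanishing subsidy, at the optimal rate $1/\log m$ for each fixed $n$.

Several questions remain. Theorems~\ref{thm:random} and~\ref{thm:nonbossy} differ by a factor of up to order $n$, and Theorem~\ref{thm:pools} suggests that the upper bound is the right one. For $n\ge3$, we do not know whether a polynomial rate in $m$ is possible for bossy mechanisms, or for mechanisms that are truthful only in expectation. Finally, the leading constant of $\sigma(n,m)$ is open when $m/n$ tends to a constant larger than $1$.

\appendix

\section{Missing Proof of Lemma~\ref{lem:structure}}
\label{app:structure}

Fix the mechanism and keep agents $3,\dots,n$ indifferent. Let $\Omega$ be the set of report pairs $x=(x_1,x_2)$ with $x_1,x_2\in(0,1)^H$. Let $M(x)$ be the ordered pair of houses given to agents $1$ and $2$. To handle ties, let $C(x)$ be the set of ordered pairs $A$ such that $x$ lies in the closure of $M^{-1}(A)$.

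We use three facts without further comment. First, $M(x)\in C(x)$. Second, the set $\{x:A\in C(x)\}$ is closed in $\Omega$. Third, since there are finitely many pairs, $C(y)\subseteq C(x)$ for all $y$ close enough to $x$.

The first claim is a form of the ``positive association of differences'' of Roberts~\cite{Roberts79}. It is the only place where non-bossiness is used directly.

\begin{claim}
\label{claim:monotone}
Let $x,y\in\Omega$, $d=y-x$ and $A\in C(x)$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $d_i$ is maximized at $A_i$ for $i=1,2$, then $A\in C(y)$. If both maximizers are unique, then $C(y)=\{A\}$.
\item If $x,y\in D^2$, $B\in C(y)$ and $B\ne A$, then some $i$ satisfies $A_i\ne B_i$ and $d_i(A_i)\le d_i(B_i)$.
\end{enumerate}
\end{claim}
\begin{proof}
(i) Suppose first that $M(x)=A$ and the maximizers are unique. Let agent $1$ switch from $x_1$ to $y_1$ and obtain house $h$. Adding her two truthfulness inequalities gives $d_1(h)\ge d_1(A_1)$, so $h=A_1$. By non-bossiness, agent $2$ keeps her house. Switching agent $2$ in the same way gives $M(y)=A$.

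Unique maximizers survive small perturbations. So if only $A\in C(x)$ is known, the same argument applies to a point near $x$ at which $M=A$, and to every point near $y$. This gives $C(y)=\{A\}$. If the maximizers are not unique, apply this to the reports $y_i+\varepsilon\one_{A_i}$ and let $\varepsilon\to0$.

(ii) Suppose not. Let $z_i$ equal $(x_i+y_i)/2+0.2$ on $\{A_i,B_i\}$ and $(x_i+y_i)/2-0.2$ elsewhere, so that $z\in\Omega$. Since $|d_i(h)|<0.2$ for all $h$, the function $z_i-x_i$ is uniquely maximized at $A_i$, and $z_i-y_i$ is uniquely maximized at $B_i$. By~(i), $\{A\}=C(z)=\{B\}$, a contradiction.
\end{proof}

\begin{claim}
\label{claim:symmetric}
If $v\in D$ and $(a,b)\in C(v,v)$, then $(b,a)\in C(v,v)$.
\end{claim}
\begin{proof}
No set $C(u,u)$ is a singleton. Indeed, if $C(u,u)=\{(g,h)\}$, then $M(u+\varepsilon\one_h,u)=(g,h)$ for small $\varepsilon>0$. Swapping the two houses would increase welfare there, contrary to Theorem~\ref{thm:HS}.

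Let $v'=v+\varepsilon(2\cdot\one_a+\one_b)$, with $\varepsilon>0$ so small that $v'\in D$ and $C(v',v')\subseteq C(v,v)$. By Claim~\ref{claim:monotone}(ii), every member of $C(v',v')$ other than $(a,b)$ has second entry $a$. Since $C(v',v')$ is not a singleton, it contains a pair $(c,a)$.

Repeating this argument for $(c,a)$ at $v'$ shows that $C(v',v')$ contains a pair with second entry $c$. But all second entries in $C(v',v')$ are $a$ or $b$, and $c\ne a$. So $c=b$, and $(b,a)\in C(v',v')\subseteq C(v,v)$.
\end{proof}

For $v\in D$, let $\Gamma(v)$ be the graph that has an edge $ab$ whenever $(a,b)\in C(v,v)$. Property~(1) of Lemma~\ref{lem:structure} holds by definition, and property~(2) follows from Claim~\ref{claim:monotone}(i).

We record three more rules. Suppose that $ab\in\Gamma(v)$, that all functions involved lie in $D$, and that different letters denote different houses.
\begin{enumerate}[label=(R\arabic*),itemsep=0pt]
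\item If $d(a)>d(c)$, then $cb\notin\Gamma(v+d)$.
\item If $d(a)>d(c)$ and $d(b)>d(f)$, then $cf\notin\Gamma(v+d)$.
\item If $t>0$, then $ab\in\Gamma(v+t\one_a)$.
\end{enumerate}
Rules (R1) and (R2) are cases of Claim~\ref{claim:monotone}(ii). They show that $ab$ is the only edge of $\Gamma(v+t\one_a+\varepsilon\one_b)$ for small $\varepsilon>0$. Letting $\varepsilon\to0$ gives (R3).

The next claim is the heart of the proof. If the two agents could only move together between two pairs of houses, they would face a joint decision. We show that this decision must follow the sum of their preferences, while envy-freeness forces them to be paid equally for it. No truthful mechanism can do both.

\begin{claim}
\label{claim:twoedges}
There is no $u\in D$ such that $\Gamma(u)$ consists of exactly two disjoint edges.
\end{claim}
\begin{proof}
Suppose the edges are $P=\{a,b\}$ and $Q=\{c,f\}$. At all reports near $(u,u)$, the two agents share either $P$ or $Q$. For small real $\alpha$ and $\beta$, let
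\[
x(\alpha,\beta)=(u+\alpha\one_P,\ u+\beta\one_P).
\]

\emph{Step 1: at $x(\alpha,\beta)$ they share $P$ if $\alpha+\beta>0$, and $Q$ if $\alpha+\beta<0$.}
Suppose that $\alpha+\beta>0$ but they share $Q$. Name the houses of $Q$ so that $M(x(\alpha,\beta))=(c,f)$. Put $s=(\alpha+\beta)/4$ and $t=(\alpha-\beta)/2$. Define $d(a)=s$, $d(b)=s-t$, $d(c)=-t$, and $d=0$ elsewhere. Then
\[
d(a)-d(f)=d(b)-d(c)=s,\qquad d(a)-d(c)=\alpha-s,\qquad d(b)-d(f)=\beta-s .
\]
Since $s>0$, rule (R2) excludes $Q$ from $\Gamma(u+d)$. So $(a,b)\in C(u+d,u+d)$. In passing from $(u+d,u+d)$ to $x(\alpha,\beta)$, the value of $a$ relative to $c$ rises by $s$ for agent $1$, and the value of $b$ relative to $f$ rises by $s$ for agent $2$. This contradicts Claim~\ref{claim:monotone}(ii).

If $\alpha+\beta<0$ but they share $P$, name its houses so that $M(x(\alpha,\beta))=(a,b)$, and define $d$ in the same way. Now $s<0$, so (R2) excludes $P$ from $\Gamma(u+d)$, and $(c,f)\in C(u+d,u+d)$. This again contradicts Claim~\ref{claim:monotone}(ii).

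\emph{Step 2: the subsidies.}
At $x(\alpha,\beta)$, each agent's report differs from $u$ by a constant on the two houses that they share. So envy-freeness gives $u(A_1)+p_1=u(A_2)+p_2$. Call this number $r(\alpha,\beta)$. An agent whose true utility function is $u+\tau\one_P$ values her outcome at $r(\alpha,\beta)+\tau$ if $P$ is shared, and at $r(\alpha,\beta)$ otherwise. By truthfulness, $r$ does not change when one agent changes her parameter and the shared pair stays the same.

Fix a small $\varepsilon>0$. By Step~1, there are numbers $r_P$ and $r_Q$ with
\begin{align*}
r(3\varepsilon,-2\varepsilon)=r(3\varepsilon,2\varepsilon)=r(-\varepsilon,2\varepsilon)&=r_P,\\
r(\varepsilon,-2\varepsilon)=r(-3\varepsilon,-2\varepsilon)=r(-3\varepsilon,2\varepsilon)&=r_Q.
\end{align*}
When $\beta=-2\varepsilon$, agent $1$ with parameter $\varepsilon$ does not gain by reporting $3\varepsilon$. So $r_Q\ge r_P+\varepsilon$. When $\beta=2\varepsilon$, agent $1$ with parameter $-\varepsilon$ does not gain by reporting $-3\varepsilon$. So $r_P-\varepsilon\ge r_Q$. These inequalities contradict each other.
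\end{proof}

We deduce that the edges of $\Gamma(v)$ satisfy the basis exchange axiom of a matroid.

\begin{claim}
\label{claim:exchange}
If $ab$ and $cf$ are disjoint edges of $\Gamma(v)$, then $ac$ or $af$ is an edge of $\Gamma(v)$.
\end{claim}
\begin{proof}
Suppose not. Let $R=H\setminus\{a,b,c,f\}$. For a small $\varepsilon>0$ and $\lambda\in[0,1]$, let
\[
v_\lambda=v+\varepsilon\bigl(\lambda\one_a-(1-\lambda)\one_b-2\cdot\one_R\bigr).
\]
We check that $\Gamma(v_\lambda)$ has no edges other than $ab$ and $cf$. The edges $ac$ and $af$ are absent because $\varepsilon$ is small. Edges that meet $R$ are excluded by (R1) and (R2). The edges $bc$ and $bf$ are excluded by (R1): compare them with $ab$ if $\lambda>0$, and with $cf$ if $\lambda<1$.

By property~(2) and (R3), $cf\in\Gamma(v_0)$ and $ab\in\Gamma(v_1)$. So the sets $\{\lambda:ab\in\Gamma(v_\lambda)\}$ and $\{\lambda:cf\in\Gamma(v_\lambda)\}$ are closed, non-empty, and cover $[0,1]$. They must intersect, which contradicts Claim~\ref{claim:twoedges}.
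\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:structure}}]
Properties~(1) and~(2) were noted above.

\textbf{Property (3).} It suffices to lower one value. Let $a$ be covered in $\Gamma(v)$, let $b\ne a$, and let $v_t=v-t\one_b\in D$ for $t\in[0,T]$. Let $t^*$ be the largest $t\in[0,T]$ such that $a$ is covered in $\Gamma(v_t)$, and suppose that $t^*<T$.

An edge at $a$ that avoids $b$ would persist beyond $t^*$, by property~(2). So $ab$ is the only edge of $\Gamma(v_{t^*})$ at $a$. By Claim~\ref{claim:exchange}, every edge of $\Gamma(v_{t^*})$ then contains $b$. For $t$ slightly above $t^*$ and small $\varepsilon>0$, the same is true of $\Gamma(v_t+\varepsilon\one_a)$. By (R1), the only edge of that graph is $ab$. Letting $\varepsilon\to0$ gives $ab\in\Gamma(v_t)$, which contradicts the choice of $t^*$.

\textbf{Property (4).} Let $a$ be covered in $\Gamma(v)$ and let $t>0$. Suppose that an edge $cf$ of $\Gamma(v+t\one_a)$ avoids $a$. By property~(2), $cf\in\Gamma(v)$. An edge of $\Gamma(v)$ at $a$ either meets $cf$, or is disjoint from it, in which case Claim~\ref{claim:exchange} applies. So we may assume that $ac\in\Gamma(v)$. Then (R1) excludes $cf$ from $\Gamma(v+t\one_a)$, a contradiction.
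\end{proof}

\end{document}
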